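\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{The sparse-plus-low-rank frontier of dose-influence matrices and the non-rigidity of Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
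Sparse-plus-low-rank matrix embedding replaces an $m\times n$ matrix $A$ by $S+L$ at the cost $\nnz(S)+(m+n)\rank(L)$. We study the optimal trade-off between cost and error for radiotherapy dose-influence matrices. We work in the limit of fine grids, in a pencil-beam model whose lateral profile falls off like inverse distance. For a fixed number of beams, the least squared relative Frobenius error at cost $(m+n)n^\beta$, $0<\beta<1$, tends to $\max\{1-2\beta,0\}$. Either component alone gives $1-\beta$. The lower bound holds for all decompositions, and the greedy algorithm R-Trust attains it.

For a rotating beam in a smooth medium, there is a phase transition. Ewald-type splitting into a near and a far field is asymptotically optimal for $\beta<1/2$, but is suboptimal for every $1/2<\beta<3/5$. Decompositions with $\nF{L}\le n^{o(1)}\nF{A}$ need cost $n^{8/5-o(1)}$ to make the relative error vanish. Unrestricted decompositions reach superpolynomially small error at cost $n^{8/5-c}$, for a very small constant $c>0$. The main ingredient is of independent interest: for every $\epsilon>0$ there is $c>0$ such that every complex Toeplitz or Fourier matrix of order $n$ is the sum of a matrix of rank $O(n^{1-c})$ and a matrix with $O(n^\epsilon)$ nonzeros per row and column. This strengthens the subpolynomial rank saving of Dvir and Liu to a power saving.
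\end{abstract}

\noindent\textbf{Keywords.} sparse plus low-rank, dose-influence matrix, Pareto frontier, matrix rigidity, Toeplitz matrix, Ewald splitting

\section{Introduction}\label{sec:intro}

Writing a dense matrix as a sparse matrix plus a low-rank matrix is one of the simplest ways to make it cheap to store and to apply. For a real $m\times n$ matrix $A\approx S+L$, both tasks take work proportional to
\begin{equation}\label{eq:cost}
\operatorname{cost}(S,L)=\nnz(S)+(m+n)\rank(L).
\end{equation}
Tefagh, Jhanwar, and Zarepisheh~\cite{TJZ} call the trade-off between \eqref{eq:cost} and $\nF{A-S-L}$ \emph{sparse-plus-low-rank matrix embedding} (SLME). They propose a greedy algorithm, R-Trust, to trace its Pareto frontier.

Their application is radiotherapy planning, where $A_{xy}$ is the dose that beamlet $y$ deposits in voxel $x$. On clinical matrices, the two components together are far more accurate than either one alone. This observation leaves three questions open. How far can a dose-influence matrix be compressed? Does the greedy algorithm find the best compression? And is the best compression the one that physics suggests, with $S$ holding the dose near each ray and $L$ holding the smooth scatter?

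The difficulty is that $S$ and $L$ may be much larger than $A$ and cancel each other. Singular values alone do not control such decompositions. Their study is the subject of matrix rigidity~\cite{Valiant}.

We address the three questions for a pencil-beam model with an inverse-distance lateral profile, as the grid is refined. Let the budget be $(m+n)n^\beta$ with $0<\beta<1$. The physical splitting has limiting squared relative error
\begin{equation}\label{eq:f}
f(\beta)=
\begin{cases}
\max\{1-2\beta,\,0\} & \text{for a fixed number of beams},\\[2pt]
\max\big\{\min\{1-\beta,\tfrac{3-5\beta}{2}\},\,0\big\} & \text{for a rotating beam (an \emph{arc})}.
\end{cases}
\end{equation}
In both geometries, cancellation gains nothing in the limit when $\beta<1/2$. For fixed beams this settles the whole frontier. For arcs, cancellation begins to help as soon as $\beta$ exceeds $1/2$.

\medskip
\noindent\textbf{Contributions.} We prove the following.
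\begin{itemize}[leftmargin=1.5em]
\item \emph{The frontier.} In this model the optimal error tends to $f(\beta)$, for all $\beta$ with fixed beams and for $\beta<1/2$ with arcs (Theorem~\ref{thm:main1}). Nothing is assumed about $S$ or $L$. With fixed beams, the dose profile may vary arbitrarily from voxel to voxel within uniform bounds. Arcs require a smooth medium.

\item \emph{The algorithm.} R-Trust attains these limits. This follows from a guarantee for every matrix with balanced row and column norms, which is effective while the number of iterations is well below $\sqrt{\min\{m,n\}}$ (Theorem~\ref{thm:greedy}).

\item \emph{The phase transition.} For arcs and every $1/2<\beta<3/5$, the optimal error is strictly below $f(\beta)$ in the limit. It becomes superpolynomially small before $\beta$ reaches $3/5$ (Theorem~\ref{thm:main2}). No decomposition with $\nF{L}\le n^{o(1)}\nF{A}$ does this (Theorem~\ref{thm:bounded}).

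\item \emph{Non-rigidity.} Complex Toeplitz and Fourier matrices have rank $O(n^{1-c(\epsilon)})$ after $O(n^\epsilon)$ changes per row and column (Theorem~\ref{thm:toeplitz}).
\end{itemize}

Section~\ref{sec:background} reviews related work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:below} proves the optimality results. Section~\ref{sec:above} constructs the decompositions that exploit cancellation. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Background and related methods}\label{sec:background}

\textbf{Splitting methods.}
Separating a singular kernel into a short-range part and a smooth part goes back to Ewald~\cite{Ewald}. Balancing the two parts gives the classical $n^{3/2}$ cost for particle interactions~\cite{Perram}. The upper bound \eqref{eq:f} is an instance of this idea. For dose matrices, thresholding followed by a truncated singular value decomposition was studied in~\cite{TJZ25}. The analysis of R-Trust in~\cite{TJZ} bounds its progress per iteration, but does not compare its output with the Pareto frontier.

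\textbf{Decompositions with large components.}
The components of a sparse-plus-low-rank approximation can diverge while their sum converges~\cite{TTV}. Recovery guarantees usually exclude this through incoherence or a bound on the entries of $L$~\cite{CLMW,ANW}. Lower bounds without such assumptions are rigidity bounds. The classical spectral arguments~\cite{Lokam,KR} show, for example, that order $n^2/r$ entries of a Hadamard matrix must be changed to reduce its rank to $r\le n/2$. In terms of \eqref{eq:cost}, these arguments stop at $\beta=1/2$. For arcs, we show that the spectral prediction actually fails just beyond that point.

\textbf{Non-rigid matrices.}
Alman and Williams~\cite{AW} proved that the Walsh--Hadamard matrix of order $n$ has rank $n^{1-c(\epsilon)}$ after $n^{1+\epsilon}$ changes. This was extended to Kronecker products of matrices of bounded size~\cite{Alman,Kivva}. For Fourier and Toeplitz matrices, Dvir and Liu~\cite{DL} obtained rank $n/\exp((\log n)^{c})$ with a small $c>0$. That saving is smaller than every power of $n$, so it cannot move the exponents in \eqref{eq:f}. We amplify it to a power saving, a statement we have not found in the literature. We need only the following weak form of their theorem.

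\begin{theorem}[Dvir and Liu~\cite{DL}]\label{thm:DL}
For every $\tau>0$ and all sufficiently large $n$, the discrete Fourier matrix of order $n$ equals $S+L$ over $\mathbb C$, where $\rank(L)\le n/\log\log n$ and $S$ has at most $n^\tau$ nonzeros in each row and column.
\end{theorem}

\section{Dose-influence matrices and their frontier}\label{sec:model}

\textbf{Pencil-beam model.}
Let $N$ be a large integer. The voxels are the points $x\in N^{-1}\Z^3\cap[-1,1]^3$. A gantry angle $\theta$ determines a lateral direction $v_\theta=(\cos\theta,\sin\theta,0)$ and an axial direction $w_\theta=(-\sin\theta,\cos\theta,0)$. Fix a divergence $\mu\in[0,1/3]$, where $\mu=0$ gives parallel beams. The beam's-eye view of a voxel is
\[
\pi_\theta(x)=\frac{(x\cdot v_\theta,\ x_3)}{1+\mu\,x\cdot w_\theta}\in[-3,3]^2 .
\]
The denominator lies in $[1/2,3/2]$. A beamlet is a pair $y=(\theta,u)$ with $\theta\in\Theta$ and $u\in N^{-1}\Z^2\cap[-4,4]^2$. We set
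\begin{equation}\label{eq:model}
A_{xy}=\frac{g(x,\theta,\rho)}{\rho},\qquad
\rho=\rho(x,y)=\big(|u-\pi_\theta(x)|^2+N^{-2}\big)^{1/2},
\end{equation}
where $g$ is real and $g(x,\theta,0)$ is bounded below by a positive constant. The term $N^{-2}$ represents the width of a beamlet. The photon kernel of Ahnesj\"o, Saxner, and Trepp~\cite{AST} has this lateral form, with $g=c_1e^{-a_1\rho}+c_2e^{-a_2\rho}$ and parameters that depend on depth. We consider two geometries.

\begin{itemize}[leftmargin=1.5em]
\item \emph{Fixed beams} ($d=2$). The size of $\Theta$ does not depend on $N$. The function $g$ and each of its derivatives in $\rho\ge0$ are uniformly bounded. No regularity in $x$ or $\theta$ is required.
\item \emph{Arc} ($d=3$). Here $\Theta=N^{-1}\Z\cap[0,1]$. The function $g$ is smooth on $\R^3\times\R\times[0,\infty)$, and it and each of its derivatives are bounded.
\end{itemize}
In both cases $m\asymp N^3$ and $n\asymp N^d$. Implied constants may depend on the model and on fixed exponents, but not on $N$ or on the scale $h$ used below.

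\medskip
\noindent\textbf{The frontier.}
For $0<\beta<1$, define
\[
\cE_N(\beta)=\inf\left\{\frac{\nF{A-S-L}^2}{\nF{A}^2}\ :\ \operatorname{cost}(S,L)\le(m+n)n^\beta\right\}.
\]
Fix any sequence $K_N\ge2$ with $K_N=N^{o(1)}$. We call a decomposition \emph{bounded} if $\nF{L}\le K_N\nF{A}$, and we write $\cE^{\mathrm b}_N(\beta)$ for the infimum over bounded decompositions. Thresholding followed by a truncated singular value decomposition is bounded. Put
\[
\alpha=\frac{d(1-\beta)}{2},\qquad\text{so that}\qquad n^\beta\asymp nN^{-2\alpha}
\quad\text{and}\quad f(\beta)=\max\{\min\{\alpha,1\}-\beta,\,0\}.
\]

We write $p=\min\{m,n\}$, $\cP_\Omega$ for restriction to a set of positions, and $\|\cdot\|_{S_k}$ for a Schatten norm. A matrix is \emph{$\kappa$-balanced} if every row has squared norm at most $\kappa\nF{A}^2/m$ and every column has squared norm at most $\kappa\nF{A}^2/n$.

The next lemma collects the geometry that we need. Part (c) is a version of C\'ordoba's estimate for intersecting tubes~\cite{Cordoba}.

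\begin{lemma}\label{lem:geom}
Let $N^{-1}\le h\le1$, and let $I_h$ be the $0$--$1$ matrix that indicates $\rho\le h$.
\begin{enumerate}[label=(\alph*)]
\item Each row of $I_h$ has $O(nh^2)$ nonzeros, and each column has $O(mh^2)$.
\item We have $\nF{A}^2\asymp mn\log N$, and $A$ is $O(1)$-balanced. For $h\le h'\le1$, the entries with $h\le\rho\le h'$ carry the fraction $(\log(h'/h)+O(1))/\log N$ of $\nF{A}^2$. The entries with $\rho\ge1$ carry the fraction $O(1/\log N)$.
\item $\|I_h\|_{S_4}^4\lesssim(mn)^2h^{4+d}\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $(x,\theta)$, the number of $u$ with $\rho\le h$ is $\pi N^2h^2+O(Nh)$. This gives the row bound in (a).

For two voxels $x,x'$, put $z=x'-x$. The vector
\[
z-\frac{z\cdot w_\theta}{1+\mu\,x\cdot w_\theta}\,(w_\theta+\mu x)
\]
is orthogonal to $w_\theta$. Its coordinates along $v_\theta$ and the third axis are $(1+\mu\,x'\cdot w_\theta)(\pi_\theta(x')-\pi_\theta(x))$. Hence, if $\rho(x,y)\le h$ and $\rho(x',y)\le h$, then $x'$ is within $3h$ of the line $x+\R(w_\theta+\mu x)$. Such a tube contains $O(mh^2)$ voxels, which gives the column bound.

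For (b), note that $g(x,\theta,\rho)^2=g(x,\theta,0)^2+O(\rho)$ and $\sum_u\rho^{-1}=O(N^2)$. Summation by parts with the lattice count above gives
\[
\sum_{u:\ h\le\rho\le h'}A_{xy}^2=2\pi N^2g(x,\theta,0)^2\log(h'/h)+O(N^2).
\]
The terms with $\rho\ge1$ contribute $O(N^2)$. Thus every row has squared norm $\asymp n\log N$, and the stated fractions follow. Summing (a) over dyadic $h$ bounds the squared norm of every column by $O(m\log N)$.

For (c), $\|I_h\|_{S_4}^4$ counts the quadruples $(x,x',y,y')$ in which all four voxel--beamlet pairs have $\rho\le h$. With fixed beams, (a) bounds this count by $O(m\cdot(nh^2)^2\cdot mh^2)$.

For an arc, choose $x,\theta,\theta'$, and then choose $u,u'$ in $O((Nh)^4)$ ways. The voxel $x'$ lies in two tubes whose axes pass through $x$, with directions $w_\theta+\mu x$ and $w_{\theta'}+\mu x$. These vectors have length at most $2$. The determinant of their first two coordinates has absolute value at least
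\[
\sin|\theta-\theta'|-\sqrt2\,\mu\,|\theta-\theta'|\ \ge\ |\theta-\theta'|/3 .
\]
There are therefore $O(mh^2\min\{1,h/|\theta-\theta'|\})$ choices of $x'$. The sum of the minimum over $\theta,\theta'$ is $O(N^2h\log N)$, so the count is $O(N^{12}h^7\log N)$.
\end{proof}

\section{Optimality of near--far splitting}\label{sec:below}

We first determine the frontier of bounded decompositions. We then show that, below the square-root budget, every decomposition is essentially bounded. The same fact yields the guarantee for R-Trust.

\subsection{Bounded decompositions}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The \emph{far field} at scale $h$ is the matrix $F_h$ with entries $\chi(\rho/h)A_{xy}$.

\begin{lemma}\label{lem:far}
Fix $\eta,q>0$. For $N^{-1}\le h\le1$, the matrix $F_h$ is within $O(N^{-q})$, entrywise, of a matrix of rank $O((N^\eta/h)^d)$.
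\end{lemma}

\begin{proof}
View each row as a function of $d$ real variables. These are $(\theta,u)$ for an arc, and $u$ for each of the finitely many fixed beams. Since $\rho\ge h$ on the support of this function, its derivatives of order $k$ are $O(h^{-1-k})$. Partition the domain into cubes of side $hN^{-\eta}$, and use the Taylor polynomial of degree $k-1$ on each cube. The error is $O(N^{1-\eta k})$, which is $O(N^{-q})$ for a large fixed $k$. All approximating rows lie in one space of piecewise polynomials, of dimension $O((N^\eta/h)^d)$.
\end{proof}

\begin{lemma}\label{lem:near}
Fix $\beta,\lambda\in(0,1)$, and let $h\asymp N^{-\lambda}$. Suppose that, for every fixed $q$, the matrix $F_h$ is within $O(N^{-q})$, entrywise, of a decomposition of cost $o((m+n)n^\beta)$. Then, by enlarging only its sparse part, we obtain
\[
\cE_N(\beta)\le\max\{\min\{\alpha,1\}-\lambda,\,0\}+o(1).
\]
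If $\lambda>\alpha$, then $\cE_N(\beta)=O(N^{-q})$ for every $q$.
\end{lemma}

\begin{proof}
Add to the sparse part the entries of $A-F_h$ with $\rho\le N^{-\alpha}/\log N$. By Lemma~\ref{lem:geom}(a), and because $\rho\ge N^{-1}$ always, there are $o(mn^\beta)$ of them. Up to $O(N^{-q})$ per entry, the residual is supported on $N^{-\alpha}/\log N<\rho\le2h$ and is dominated there by $|A|$. Lemma~\ref{lem:geom}(b) gives the first claim. If $\lambda>\alpha$, this band is empty for large $N$.
\end{proof}

\begin{theorem}[bounded frontier]\label{thm:bounded}
In both geometries, $\cE^{\mathrm b}_N(\beta)\to f(\beta)$ for every $0<\beta<1$. If $\beta>d/(d+2)$, then $\cE_N^{\mathrm b}(\beta)=O(N^{-q})$ for every $q$. With fixed beams, imposing either $S=0$ or $L=0$ changes the limit to $1-\beta$.
\end{theorem}

\begin{proof}
For the upper bound, take $0<\lambda<\beta$ and $\eta<\beta-\lambda$ in Lemmas~\ref{lem:far} and~\ref{lem:near}, and let $\lambda$ increase to $\beta$. The decomposition is bounded because $|F_h|\le|A|$ entrywise. If $\beta>d/(d+2)$, then $\beta>\alpha$, so we may take $\lambda>\alpha$.

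For the lower bound, we may assume $f(\beta)>0$. Fix exponents $\beta<\lambda<\alpha'<\min\{\alpha,1\}$, and let $(S,L)$ be bounded and within budget. Let $M$ be the restriction of $A$ to the positions outside $\supp S$ with $N^{-\alpha'}\le\rho\le N^{-\lambda}$.

Entries in this band are $O(N^{\alpha'})$, and $\nnz(S)\lesssim mnN^{-2\alpha}$. Excluding $\supp S$ therefore removes only $o(\nF{A}^2)$ from the squared norm. By Lemma~\ref{lem:geom}(b),
\[
\nF{M}^2=(\alpha'-\lambda+o(1))\nF{A}^2 .
\]
Entrywise, $|M|\lesssim\sum_hh^{-1}I_h$, where $h$ runs over the powers of two in $[N^{-\alpha'},2N^{-\lambda}]$. The quantity $\|M\|_{S_4}^4=\operatorname{Tr}((M^\top M)^2)$ can only increase when the entries of $M$ are replaced by upper bounds on their absolute values. Lemma~\ref{lem:geom}(c) and the triangle inequality now give
\[
\|M\|_{S_4}\lesssim(mn)^{1/2}N^{-d\lambda/4}(\log N)^{1/4}.
\]
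By H\"older's inequality,
\[
|\langle M,L\rangle|\le\|M\|_{S_4}\rank(L)^{1/4}\nF{L}\le N^{-d(\lambda-\beta)/4+o(1)}\nF{A}^2 .
\]
Since $\langle M,A-S-L\rangle=\nF{M}^2-\langle M,L\rangle$, the Cauchy--Schwarz inequality yields
\[
\nF{A-S-L}^2\ge(\alpha'-\lambda-o(1))\nF{A}^2 .
\]
Let $\alpha'$ increase to $\min\{\alpha,1\}$ and let $\lambda$ decrease to $\beta$.

If $S=0$, the best $L$ is a truncated singular value decomposition, hence bounded. The lower bound then holds for every $\alpha'<1$, and the far field alone matches it. If $L=0$, the lower bound holds for every $\lambda>0$, and keeping the entries with $\rho\le N^{-\alpha}/\log N$ matches it. The limits are $1-\beta$ and $\min\{\alpha,1\}$. Both equal $1-\beta$ when $d=2$.
\end{proof}

\subsection{Arbitrary decompositions}

A low-rank matrix can hide most of its norm on the support of $S$. The next lemma removes this effect by deleting a few rows and columns. Its proof uses the standard maximum-volume selection of columns (see, e.g.,~\cite{AB}), in the spirit of outlier removal~\cite{DV}.

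\begin{lemma}\label{lem:tame}
Let $b\ge1$ be an integer, let $L\in\R^{m\times n}$ have rank at most $b$, and let $\Omega$ be a set of at most $b(m+n)$ positions. There is a set $\Gamma=I\times J$ with
\[
\frac{m-|I|}{m}+\frac{n-|J|}{n}\le\frac{13b}{\sqrt p}
\qquad\text{and}\qquad
\nF{\cP_\Gamma L}^2\le2\,\nF{\cP_{\Omega^c}L}^2 .
\]
\end{lemma}

\begin{proof}
We claim that any set of columns $a_j$ of $L$ has a subset $T$ of size at most $2b$ such that every other column of the set satisfies
\begin{equation}\label{eq:layer}
L_{ij}^2\le\sum_{l\in T}L_{il}^2\qquad\text{for all }i.
\end{equation}
This is trivial if the set has at most $2b$ columns or consists of zero columns. Otherwise, work in its span, of dimension $r\le b$. Choose $T$ of size $2b$ to maximize $\det G_T$, where $G_T=\sum_{l\in T}a_la_l^\top$. For another column $j$, let $T'=T\cup\{j\}$. The Cauchy--Binet formula gives
\[
(2b+1-r)\det G_{T'}=\sum_{l\in T'}\det G_{T'\setminus\{l\}}\le(2b+1)\det G_T .
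\]
Hence $1+a_j^\top G_T^{-1}a_j=\det G_{T'}/\det G_T\le2$. So $a_j=\sum_{l\in T}c_la_l$ with $\sum_lc_l^2\le1$, and \eqref{eq:layer} follows from the Cauchy--Schwarz inequality.

Put $k=\lceil\sqrt p\,(m+n)/m\rceil$. Apply the claim $2k$ times, starting with all columns and removing the selected set each time. Let $J$ be the set of remaining columns. Let $I$ be the set of rows that contain at most $k$ positions of $\Omega$. The omitted fraction of rows is at most $b(m+n)/(km)\le b/\sqrt p$. The omitted fraction of columns is at most $4bk/n\le12b/\sqrt p$.

Fix $i\in I$. At least $k$ of the $2k$ disjoint selected sets avoid the positions of $\Omega$ in row $i$. Summing \eqref{eq:layer} over these sets gives
\[
L_{ij}^2\le\frac1k\sum_{l:\,(i,l)\notin\Omega}L_{il}^2\qquad\text{for every }j\in J .
\]
Row $i$ has at most $k$ positions in $\Omega$. Summing over those with $j\in J$, and then over $i\in I$, shows that $\nF{\cP_{\Gamma\cap\Omega}L}^2\le\nF{\cP_{\Omega^c}L}^2$. Adding the positions in $\Gamma\setminus\Omega$ completes the proof.
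\end{proof}

\subsection{R-Trust}

R-Trust~\cite{TJZ} maintains $A=S_t+L_t+R_t$, starting from $R_0=A$. It compares $\sigma_1(R_t)^2$ with the sum of squares of the $m+n$ largest-magnitude entries of $R_t$. If the first quantity is at least as large, it moves the leading singular term of $R_t$ into $L_t$. Otherwise it selects those $m+n$ positions, and moves the entries of $R_t$ at all positions selected so far into $S_t$.

After $t$ iterations the cost is at most $t(m+n)$. The algorithm's final refit of the sparse entries can only lower the error. The following proof combines Lemma~\ref{lem:tame} with the usual correlation argument for greedy approximation~\cite{DT}.

\begin{theorem}[R-Trust and the Pareto frontier]\label{thm:greedy}
Let $A\in\R^{m\times n}$ be any $\kappa$-balanced matrix, and let $1\le b<t$ be integers. For every $(S,L)$ of cost at most $b(m+n)$,
\[
\nF{R_t}^2\le\nF{A-S-L}^2+\left(\frac{26\kappa t}{\sqrt p}+\frac{23}{\sqrt{\ln(t/b)}}\right)\nF{A}^2 .
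\]
\end{theorem}

\begin{proof}
A sparse step sets entries of the residual to zero. A low-rank step, with singular vectors $u$ and $v$, replaces $R$ by $R(I-vv^\top)=(I-uu^\top)R$. Neither step increases the norm of any row or column.

Put $E=A-S-L$. We may assume $\nF{E}\le\nF{A}$. Let $\Delta_s$ be the larger of the two quantities compared for $R_s$. Then $\Delta_s\le\nF{R_s}^2-\nF{R_{s+1}}^2$, so $\sum_s\Delta_s\le\nF{A}^2$. Since $\sum_{s=b}^{t-1}1/s\ge\ln(t/b)$, some $s\in[b,t)$ satisfies
\begin{equation}\label{eq:slow}
s\Delta_s\le\nF{A}^2/\ln(t/b).
\end{equation}

Write $R_s-E=S'+L'$, with $S'=S-S_s$ and $L'=L-L_s$. Then $\rank(L')\le2s$ and $\nnz(S')\le2s(m+n)$. Outside $\supp S'$, the matrix $L'$ equals $R_s-E$, whose norm is at most $2\nF{A}$. Lemma~\ref{lem:tame}, with $2s$ in place of $b$, gives a set $\Gamma$ with $\nF{\cP_\Gamma L'}\le3\nF{A}$. It follows that $\nF{\cP_\Gamma S'}\le5\nF{A}$.

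The matrix $\cP_\Gamma L'$ has rank at most $2s$, and $\sigma_1(R_s)^2\le\Delta_s$. Any $2s(m+n)$ entries of $R_s$ have sum of squares at most $2s\Delta_s$. Therefore
\[
\nF{\cP_\Gamma R_s}^2=\langle\cP_\Gamma R_s,E\rangle+\langle R_s,\cP_\Gamma L'+\cP_\Gamma S'\rangle
\le\tfrac12\nF{\cP_\Gamma R_s}^2+\tfrac12\nF{E}^2+8\sqrt{2s\Delta_s}\,\nF{A}.
\]
By \eqref{eq:slow}, $\nF{\cP_\Gamma R_s}^2\le\nF{E}^2+23\nF{A}^2/\sqrt{\ln(t/b)}$. Since row and column norms never increase, the omitted rows and columns contribute at most $26\kappa s\nF{A}^2/\sqrt p$ to $\nF{R_s}^2$. Finally, $\nF{R_t}\le\nF{R_s}$.
\end{proof}

\begin{theorem}[the frontier]\label{thm:main1}
Consider the model \eqref{eq:model}, either with fixed beams and $0<\beta<1$, or with an arc and $0<\beta<1/2$. Then $\cE_N(\beta)\to f(\beta)$. The squared relative error of R-Trust after $\lfloor n^\beta\rfloor$ iterations has the same limit.
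\end{theorem}

\begin{proof}
The upper bound on $\cE_N(\beta)$ comes from Theorem~\ref{thm:bounded}. Suppose first that $\beta<1/2$. Let $(S,L)$ be within budget, with error at most $\nF{A}$. Apply Lemma~\ref{lem:tame} with $b=\lceil n^\beta\rceil$ and $\Omega=\supp S$. Since $\nF{\cP_{\Omega^c}L}\le2\nF{A}$, we obtain $\nF{\cP_\Gamma L}\le3\nF{A}$.

The pair $(\cP_\Gamma S,\cP_\Gamma L)$ is within budget, and it is bounded with $K_N=3$. As $A$ is $O(1)$-balanced and $p\asymp n$, its squared error exceeds that of $(S,L)$ by $O(n^{\beta-1/2})\nF{A}^2$ at most. Theorem~\ref{thm:bounded} now gives the lower bound.

For $0<\beta'<\beta$, apply Theorem~\ref{thm:greedy} with $b=\lceil n^{\beta'}\rceil$ and $t=\lfloor n^\beta\rfloor$. The squared relative error of R-Trust is at most $f(\beta')+o(1)$, and it is at least $\cE_N(\beta)$. Let $\beta'$ increase to $\beta$.

With fixed beams and $\beta\ge1/2$, both limits are zero. Indeed, both errors are nonincreasing in $\beta$, and $f(1/2)=0$.
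\end{proof}

\section{Decompositions with cancellation}\label{sec:above}

We now show that the restriction $\beta<1/2$ for arcs is essential. We first prove the power saving for Toeplitz matrices. We then transfer it to the dose matrix, one distance scale at a time.

\subsection{Toeplitz and Fourier matrices}

The proof combines Theorem~\ref{thm:DL} with two known devices. One is the expansion of a Kronecker power of a sparse-plus-low-rank sum (compare~\cite{DL,Alman}). The other is the digit-wise embedding of a one-dimensional convolution in a multidimensional one~\cite{AgB}. Each device loses a factor of two per digit. The key observation is that a single large Fourier matrix, of fixed order, saves more than both losses together.

\begin{theorem}[power-saving non-rigidity]\label{thm:toeplitz}
For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Every complex Toeplitz matrix $T$ of order $n$ equals $S+L$, where
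\[
\rank(L)\le Cn^{1-c},
\]
$S$ has at most $Cn^\epsilon$ nonzeros in each row and column, and $\max|S_{ij}|\le Cn^C\max|T_{ij}|$. The same holds for the discrete Fourier matrix of every order $n$.
\end{theorem}

\begin{proof}
Put $\tau=\epsilon/12$. By Theorem~\ref{thm:DL}, we can fix an integer $B\ge2$ such that the Fourier matrix of order $2B$ is $F=S_1+L_1$, where $S_1$ has at most $(2B)^\tau$ nonzeros per row and column, and
\[
\rank(L_1)\le2B\zeta,\qquad\zeta^\tau\le\tfrac18,\qquad(2B)^\tau\ge2 .
\]
Expand $F^{\otimes k}=(S_1+L_1)^{\otimes k}$ into $2^k$ terms. Let $L_k$ be the sum of the terms with at least $\tau k$ factors $L_1$, and let $S_k$ be the sum of the others. Then
\[
\rank(L_k)\le2^k\zeta^{\tau k}(2B)^k\le(B/2)^k .
\]
The number of nonzeros in a row or column of $S_k$ is at most
\[
2^k(2B)^{\tau k}(2B)^{\tau k}\le(2B)^{3\tau k}\le B^{\epsilon k/2}.
\]
The entries of $S_k$ are at most $C_0^k$ in absolute value, for a constant $C_0$.

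Suppose that $n=B^k$ and $T_{ij}=t(i-j)$ for $0\le i,j<n$. Write $i$ and $j$ in base $B$. Each difference of digits lies strictly between $-B$ and $B$, so it is determined by its residue modulo $2B$. Define $\tilde t$ on $(\Z/2B\Z)^k$ by
\[
\tilde t(z_0,\dots,z_{k-1})=t\Big(\sum_lz_lB^l\Big)\qquad\text{when all }|z_l|<B,
\]
and by zero elsewhere. Then $T$ is a submatrix of the matrix of convolution by $\tilde t$. That matrix equals $(F^{\otimes k})^*DF^{\otimes k}$ for a diagonal $D$ with entries at most $\max|T_{ij}|$ in absolute value. Now
\[
(F^{\otimes k})^*DF^{\otimes k}=S_k^*DS_k+\big(S_k^*DL_k+L_k^*DF^{\otimes k}\big).
\]
The first term has at most $B^{\epsilon k}=n^\epsilon$ nonzeros per row and column. Its entries are at most $(2BC_0^2)^k\max|T_{ij}|$. The second term has rank at most $2(B/2)^k=2n^{1-c}$, where $c=1/\log_2B$.

For general $n$, extend $T$ to a Toeplitz matrix whose order is the next power of $B$, with zeros on the new diagonals. Finally, Bluestein's identity~\cite{Bluestein} $2ij=i^2+j^2-(i-j)^2$ writes a Fourier matrix as a Toeplitz matrix multiplied on both sides by unitary diagonal matrices.
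\end{proof}

\begin{remark}
Taking real parts at most doubles the rank. Thus there is an absolute constant $c>0$ such that every real Toeplitz matrix of order $n$ has an \emph{exact} sparse-plus-low-rank representation of cost $O(n^{2-c})$.
\end{remark}

\subsection{One scale of an arc}

Let $A_h=F_h-F_{2h}$, the part of the dose matrix at distance about $h$ from the rays. It has $O(mnh^2)$ nonzeros, and by Lemma~\ref{lem:far} its numerical rank is at most about $h^{-3}$. We find a decomposition that beats both bounds at once by a power of $h$.

The proof uses the classical fact that operators of this kind are sparse in wave packets of width $\sqrt h$~\cite{CF}. The change to wave packets consists of Fourier matrices, to which Theorem~\ref{thm:toeplitz} applies.

\begin{proposition}\label{prop:scale}
Consider an arc. For every $\epsilon\in(0,1)$ there is $\gamma\in(0,1/4]$ such that the following holds for every fixed $q$ and all $N^{-2/3}\le h\le N^{-1/2}$. The matrix $A_h$ is within $O(h^q)$, entrywise, of a real matrix $S+L$ with
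\[
\rank(L)\lesssim h^{-3+\gamma},\qquad\nnz(S)\lesssim mnh^{3-\epsilon}.
\]
The entries of $S$ and $L$ are $N^{O(1)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the local Fourier matrix.}
For an integer $M$, let $\Phi_{z\nu}=e^{i\pi z\cdot\nu/M}$, with $z,\nu\in\{-M,\dots,M-1\}^3$. Up to unitary diagonal factors, $\Phi$ has entries $e^{-i\pi|z-\nu|^2/(2M)}$. The map $z\mapsto z_1+4Mz_2+16M^2z_3$ makes this a submatrix of a Toeplitz matrix of order at most $64M^3$. Theorem~\ref{thm:toeplitz}, with $\epsilon/6$ in place of $\epsilon$, gives a constant $c\in(0,1]$ and a decomposition
\begin{equation}\label{eq:Phi}
\Phi=S_0+L_0,\qquad\rank(L_0)\lesssim M^{3-c},
\end{equation}
where $S_0$ has $O(M^{\epsilon/2})$ nonzeros per column, each of size $M^{O(1)}$. Set
\[
\gamma=c/4,\qquad\eta=c/12,\qquad\ell=\sqrt h,\qquad M=\lceil h^{-1/2-\eta}\rceil,\qquad\delta=\ell/M,\qquad R=h^{-\eta}.
\]
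Then $\delta\asymp h^{1+\eta}$, and $\delta\ge N^{-1}$ for large $N$. Below, $k$ is a large integer that depends only on $q$ and $\eta$.

\emph{Step 2: a coarse grid.}
Regard $x$ and $y=(\theta,u)$ as continuous variables in $\R^3$, and put $\varphi(x,y)=u-\pi_\theta(x)$. This map is smooth in a neighborhood of the boxes that contain the voxels and beamlets. The entries of $hA_h$ are values of
\[
K(x,y)=\psi\big(x,\theta,\varphi(x,y)/h\big),
\qquad
\psi(x,\theta,s)=g(x,\theta,h\varrho)\,\frac{\chi(\varrho)-\chi(\varrho/2)}{\varrho},
\]
where $\varrho=(|s|^2+(Nh)^{-2})^{1/2}$. The function $\psi$ vanishes unless $1\le\varrho\le4$, and each of its derivatives is bounded uniformly in $N$ and $h$. So derivatives of $K$ of order $k$ are $O(h^{-k})$.

Interpolate in each of the six coordinates, using the $k$ nearest nodes of $\delta\Z$. This gives, entrywise,
\begin{equation}\label{eq:interp}
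hA_h=P_XK^{\mathrm c}P_Y^\top+O(h^{\eta k}),
\end{equation}
where $K^{\mathrm c}$ contains the values of $K$ at the nodes used. Each row of $P_X$ and $P_Y$ has $O(1)$ nonzeros, each of size $O(1)$. Each column has $O((N\delta)^3)$ nonzeros.

\emph{Step 3: sparsity in wave packets.}
Choose a smooth $\omega$, compactly supported in $(-1,1)^3$, with $\sum_{a\in\Z^3}\omega(\cdot-a)=1$. The patches are the cubes $\ell(a+[-1,1)^3)$. We use the $O(\ell^{-3})$ patches on each side that contain a node from Step 2. For a pair of patches $(a,a')$ and $\tau=(t,t')\in\R^6$, let
\[
K_{aa'}(\tau)=\omega(t)\,\omega(t')\,K\big(\ell(a+t),\ell(a'+t')\big).
\]
These pieces sum to $K$ at the nodes. A piece vanishes unless $|\varphi(\ell a,\ell a')|\lesssim\ell$. Given $a$ and the $\theta$-coordinate of $a'$, this leaves $O(1)$ choices for the two $u$-coordinates. Hence only $O(\ell^{-4})$ pieces are nonzero.

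Since $\ell^2=h$, Taylor's formula on such a pair of patches gives
\[
\varphi/h=s_0+\Lambda\tau+r(\tau).
\]
Here $s_0\in\R^2$, $\Lambda$ is a $2\times6$ matrix of norm $O(h^{-1/2})$, and $r$ and each of its derivatives are uniformly bounded on $[-1,1]^6$. Consequently $K_{aa'}(\tau)=G(\tau,s_0+\Lambda\tau)$, where
\[
G(\tau,s)=\omega(t)\,\omega(t')\,\psi\big(x,\theta,s+r(\tau)\big)
\]
and $(x,\theta)$ is the affine function of $\tau$ given above. The function $G$ is supported in a fixed bounded subset of $\R^8$, and its derivatives are uniformly bounded.

Expand $K_{aa'}(\tau)=\sum_{\nu\in\Z^6}c_\nu e^{i\pi\nu\cdot\tau}$ on $[-1,1]^6$. Fourier inversion for $G$ shows that $c_\nu$ is a constant multiple of $\int\widehat G(\pi\nu-\Lambda^\top\xi,\xi)e^{i\xi\cdot s_0}\,d\xi$. Therefore
\[
|c_\nu|\lesssim\int_{\R^2}\big(1+|\pi\nu-\Lambda^\top\xi|\big)^{-k}(1+|\xi|)^{-k}\,d\xi .
\]
Keep the frequencies $\nu$ for which $|\pi\nu-\Lambda^\top\xi|\le R$ for some $|\xi|\le R$. To bound the discarded coefficients, split the integral at $|\xi|=R$ and sum over $\nu$. This gives $\sum_{\text{discarded}}|c_\nu|\lesssim R^{6-k}$.

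The disc $|\xi|\le R$ is covered by $O(1/h)$ discs of radius $R\sqrt h$. The image of each under $\Lambda^\top$ has diameter $O(R)$. Thus $O(R^6/h)$ frequencies are kept.

At the nodes we have $t,t'\in M^{-1}\Z^3$. There, each retained exponential is the product of two columns of $\Phi$, with the frequencies reduced modulo $2M$. Each node belongs to at most eight patches. Summing over the pieces, we obtain, entrywise,
\begin{equation}\label{eq:packets}
K^{\mathrm c}=UZV^\top+O(R^{6-k}),\qquad\nnz(Z)\lesssim\ell^{-4}R^6/h=h^{-3-6\eta}.
\end{equation}
The matrices $U$ and $V$ have one block of columns per patch. That block is a copy of $\Phi$ placed in the rows of the patch, with unused nodes omitted.

\emph{Step 4: the decomposition.}
Apply \eqref{eq:Phi} to every block, so that $U=S_U+L_U$ and $V=S_V+L_V$. Then
\[
UZV^\top=S_UZS_V^\top+\big(L_UZV^\top+S_UZL_V^\top\big).
\]
The term in parentheses has rank
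\[
O(\ell^{-3}M^{3-c})=O(\delta^{-3}M^{-c})=O(h^{-3-3\eta+c/2})=O(h^{-3+\gamma}).
\]
The first term has $O(h^{-3-6\eta}M^\epsilon)$ nonzeros. Multiply by $P_X$ on the left and $P_Y^\top$ on the right. This does not increase the rank, and the number of nonzeros becomes
\[
O\big(h^{-3-6\eta}M^\epsilon(N\delta)^6\big)=O(N^6h^3M^\epsilon)=O(mnh^{3-\epsilon}).
\]
Finally, divide by $h$ and take real parts. By \eqref{eq:interp} and \eqref{eq:packets}, the error is $O(h^q)$ when $k$ is large enough. Every factor has polynomial dimensions and polynomially bounded entries, so the entries of $S$ and $L$ are $N^{O(1)}$.
\end{proof}

\subsection{The phase transition}

At $\beta=1/2$, the rank budget resolves the scale $h=N^{-1/2}$, and the sparse budget has density $N^{-3/2}=h^3$. This is just where Proposition~\ref{prop:scale} becomes affordable.

\begin{theorem}[failure of near--far splitting]\label{thm:main2}
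Consider the model \eqref{eq:model} with an arc.
\begin{enumerate}[label=(\alph*)]
\item For every $1/2<\beta<3/5$,
\[
\limsup_{N\to\infty}\cE_N(\beta)<f(\beta)=\lim_{N\to\infty}\cE_N^{\mathrm b}(\beta).
\]
\item There is an absolute constant $\beta_0<3/5$ such that $\cE_N(\beta_0)=O(N^{-q})$ for every $q$.
\end{enumerate}
Both bounds are achieved by decompositions whose entries are $N^{O(1)}$.
\end{theorem}

\begin{proof}
Let $1/2<\beta<3/5$. Choose $\epsilon\in(0,1)$ with $\beta(3-\epsilon)>3(1-\beta)$, and let $\gamma$ be given by Proposition~\ref{prop:scale}. Choose exponents with
\[
\tfrac12<\lambda_0<\beta<\lambda<\frac{3\beta}{3-\gamma},
\qquad
\lambda_0(3-\epsilon)>3(1-\beta).
\]
Since $\gamma\le1/4$, we have $\lambda<2/3$. Put $h_0=N^{-\lambda_0}$, and take an integer $J$ such that $h=2^{-J}h_0\asymp N^{-\lambda}$. Then
\[
F_h=F_{h_0}+\sum_{j=1}^JA_{2^{-j}h_0}.
\]
Lemma~\ref{lem:far} approximates the first term with rank $o(n^\beta)$. Apply Proposition~\ref{prop:scale} to the remaining terms. Summing the two geometric series gives
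\[
\text{total rank}\lesssim N^{\lambda(3-\gamma)}=o(n^\beta),
\qquad
\text{total nonzeros}\lesssim mnN^{-\lambda_0(3-\epsilon)}=o(mn^\beta).
\]
All scales are at most $N^{-1/2}$, so the total error can be made smaller than any fixed negative power of $N$. Lemma~\ref{lem:near} now gives
\[
\limsup_{N\to\infty}\cE_N(\beta)\le\max\{\alpha-\lambda,0\}<\alpha-\beta=f(\beta).
\]
Together with Theorem~\ref{thm:bounded}, this proves (a).

For (b), the choice $\epsilon=1/2$ is admissible for every $\beta\ge0.55$. Fix the corresponding $\gamma$, which does not depend on the model. Choose
\[
\frac{3-\gamma}{5-\gamma}<\beta_0<\frac35 .
\]
The left side exceeds $0.55$. For $\beta=\beta_0$, the left inequality says that $3\beta/(3-\gamma)>\alpha$. We may therefore take $\lambda>\alpha$, and the last assertion of Lemma~\ref{lem:near} applies. In both parts, all terms have polynomially bounded entries.
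\end{proof}

\begin{remark}[size of the components]
By Theorem~\ref{thm:bounded}, these decompositions must satisfy $\nF{L}\ge N^\eta\nF{A}$ for some $\eta>0$ and all large $N$. Otherwise a subsequence would be bounded. The gain nevertheless needs only moderate precision. The singular value decomposition gives factors $L=HW$ with entries $N^{O(1)}$. Rounding $S$, $H$, and $W$ to $O(\log N)$ bits then preserves the cost and any fixed polynomial accuracy.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In the pencil-beam model, combining a sparse and a low-rank component halves the exponent $\beta$ needed for a given limiting error with fixed beams. No decomposition does better, and R-Trust attains the optimum. For arcs in a smooth medium, near--far splitting and R-Trust are optimal below the square-root budget. Immediately above it, cancellation between large components beats every bounded decomposition. The source of this gain is a power saving in the non-rigidity of Fourier and Toeplitz matrices.

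These results are asymptotic and concern an idealized kernel. The limiting frontiers are approached slowly, since the squared norm is spread over only $\log N$ scales. The exponent $\gamma$ supplied by our proof is extremely small, so Theorem~\ref{thm:main2} identifies a limit of bounded methods and does not give a practical algorithm. We have not analyzed the randomized variant R3-Trust.

Several questions remain. The budget exponent at which the arc error first vanishes is at least $1/2$ and strictly less than $3/5$, but we do not determine it. We do not know whether R-Trust can exploit cancellation above the square-root budget, or whether the gain for arcs survives in a rough medium. It would also be useful to find a small Fourier decomposition that can replace Theorem~\ref{thm:DL} in the proof of Theorem~\ref{thm:toeplitz}, as this could make the gain visible at realistic sizes.

\end{document}
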